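# When ranks give superlinear convergence: a dichotomy for evolutionary algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teytaud and Gelly proved that comparison-based optimization converges at most linearly in the number of comparisons. They also built an artificial fitness on which full ranking gives superlinear convergence in the number of evaluations, and left open the case of natural fitnesses. We answer with a necessary and sufficient condition. Let the fitness be an unknown translate of $h$, where $h$ is any norm, or any continuous semialgebraic function with a unique minimizer. Superlinear convergence is possible *if and only if* $h$ satisfies no equation $P(h,\partial_vh)=0$ with $P$ a nonzero polynomial and $v\neq0$. For semialgebraic $h$ there is no intermediate regime: either convergence is at best linear, or the optimal error after $n$ evaluations is $\exp(-\Theta(n\log n))$. The negative half rests on a new lower bound that allows unbounded archives: on fitnesses made of $m$ pieces, $n$ evaluations have at most $(33m^3)^n$ outcomes rather than $n!$. We also give two algorithms that do not know the shape of the fitness. One is superlinear on every norm on which this is possible. The other reaches $\exp(-cn\log n)$ on real-analytic fitnesses in dimension at least 2, however degenerate the isolated optimum.

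## 1 Introduction

An evolutionary algorithm sees its fitness through comparisons. Teytaud and Gelly [12] counted the possible outcomes of these comparisons and deduced that convergence is at best linear when each evaluation brings a bounded number of bits. Further linear bounds are known for bounded populations [5] and for isotropic sampling [7]. Linear convergence is achieved by evolution strategies on scaling-invariant functions [1, 13].

If each new point is ranked against the whole archive, the count in [12] only forbids errors below roughly $(n!)^{-1/d}$. Theorem 5 of [12] obtains superlinear convergence with a fitness that encodes its optimum in the ranks, and the authors ask about natural functions. The later work we know does not decide this. The superlinear evolution strategy of [6] uses fitness values. The ranking model of [4] is discrete. The papers [10, 11] estimate gradient directions from rankings or from pairwise comparisons.

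Call $v\neq0$ an **autonomous direction** of $h$ if $P(h,\partial_vh)=0$ almost everywhere for some nonzero polynomial $P$. Informally, the level determines the slope along $v$, up to finitely many choices. Our results are the following.

- For norms and for semialgebraic functions, ranks allow superlinear convergence exactly when there is no autonomous direction (theorem 5, corollary 7). For instance, $\sqrt{x_1^2+x_2^2}+|x_3|$ allows only linear convergence in $\mathbb R^3$, whereas $\sqrt{x_1^2+x_2^2}+\sqrt{x_3^2+x_4^2}$ allows $\exp(-cn\log n)$ in $\mathbb R^4$.
- On a fitness with $m$ pieces, an unbounded archive yields only $O(\log m)$ bits per evaluation (theorem 1). One kink of unknown position already forbids superlinearity (corollary 3). On the supremum norm, ranking improves on selection by a factor of order exactly $\log d$ (corollary 7).
- For scaling-invariant and for analytic fitnesses, the algorithm does not need to know the shape of the function (theorems 6 and 8).

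One picture underlies both halves. Archived points with closely spaced values form a *ruler*, and the rank of a new point is a reading on it. A ruler with $k$ marks costs $k$ evaluations and gives $\log k$ bits per reading. Superlinearity therefore requires using the same ruler at many precisions. A reading converts a difference of values into a distance by dividing by a difference of slopes. If only finitely many slopes occur at a given level, each gap between marks is useful at boundedly many precisions, and the total information is $O(n)$. If infinitely many occur, some differences of slopes are arbitrarily small, and the ruler can be reused as often as we wish.

## 2 General framework

Let $D$ be the closed unit ball of $\mathbb R^d$, with Euclidean norm $\|\cdot\|$. The fitness $f$ is defined on $\mathbb R^d$ and has its optimum $x^*$ in $D$. An algorithm draws a random seed and then, for $n=1,2,\dots$:

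1. chooses a query $y_n\in\mathbb R^d$;
2. learns, for every $i<n$, whether $f(y_n)$ is smaller than, equal to or larger than $f(y_i)$;
3. proposes an approximation $x_n$ of $x^*$.

The list of outcomes is the *history*. All choices are measurable functions of the seed and the history. For a fixed seed there are at most $2^nn!$ histories of length $n$, hence countably many possible queries.

**Which algorithms are covered.** Only evaluations are counted. Comparisons are exact, and memory and computation are free. Every comparison-based method fits this scheme, whatever its population or archive. All results are unchanged if $f$ is composed with a strictly increasing function.

Convergence is *superlinear* if $\|x_n-x^*\|^{1/n}\to0$. A family $(f_\theta)$ is *at best linear* if there is $c>0$ such that every algorithm has $\liminf\|x_n-x^*(\theta)\|^{1/n}\ge c$ almost surely, for almost every $\theta$. We call $c$ the constant of the bound.

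**Which fitnesses are covered.** If $h$ has its unique minimizer at $0$, its *translates* are the functions $h(\cdot-\theta)$, $\theta\in D$.

A *profile* is a Lipschitz function $h$, positive outside $0$, with $h(tx)=th(x)$ for $t\ge0$. Norms are convex profiles. For a profile, $v$ is autonomous if and only if $\partial_vh$ takes finitely many values outside a null set. Indeed, along almost every ray $\partial_vh$ is a constant $\alpha$ while $h$ takes all positive values. So $P(\cdot,\alpha)\equiv0$, which holds for finitely many $\alpha$. The converse is clear.

A function is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities. This includes everything built from polynomials, roots, absolute values, maxima and minima. We use these standard facts [3].

- A semialgebraic function is analytic on an open semialgebraic set of full measure.
- A semialgebraic set meets each line in a bounded number of intervals and points.
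- A semialgebraic subset of the plane with empty interior lies in an algebraic curve.
- Outside finitely many abscissas, a plane algebraic curve is a finite union of disjoint graphs of analytic semialgebraic functions over intervals.
- Such functions have Puiseux expansions at the endpoints, which can be differentiated termwise.

The next lemma is the counting argument of [12], in almost sure form.

**Entropy lemma.** *Let $\theta$ range over a Borel subset of $\mathbb R^k$, with $\|\theta-\theta'\|\le C\|x^*(\theta)-x^*(\theta')\|$. Suppose that each seed gives at most $B_n$ histories of length $n$. Then, for almost every $\theta$, almost surely, $\|x_n-x^*(\theta)\|\ge(n^2B_n)^{-1/k}$ for all large $n$.*

**Proof:** Fix the seed. Each of the at most $B_n$ values of $x_n$ is within $\epsilon$ of $x^*(\theta)$ for a set of $\theta$ of measure $O(\epsilon^k)$. For $\epsilon=(n^2B_n)^{-1/k}$ the total is $O(n^{-2})$. Apply Borel–Cantelli, then Fubini. □

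In particular, on the translates of any function, no algorithm beats $\exp(-(1+o(1))\,n\log n/d)$.

## 3 Lower bounds w.r.t. the number of fitness evaluations

**Theorem 1: piecewise fitnesses have few histories.** *Let $s_1,\dots,s_m$ be arbitrary real functions. Let Fit be the set of functions $f$ for which there are reals $c_1,\dots,c_m$ such that*
$$f(y)\in\{s_1(y)-c_1,\dots,s_m(y)-c_m\}\quad\text{for every }y.$$
*A deterministic algorithm has at most $(33m^3)^n$ histories of length $n$ on Fit.*

**Proof:** Fix $f$. Give each query $y$ a *type* $\tau$ such that $f(y)=s_\tau(y)-c_\tau$, and call $s_\tau(y)$ its *label*. Let $B_\sigma$ be the current set of labels of type $\sigma$.

**Step 1: a code for the history.** For each ordered pair $(\tau,\sigma)$ we maintain an interval $J_{\tau\sigma}$ containing $c_\sigma-c_\tau$. Initially $J_{\tau\sigma}=\mathbb R$.

Let $y$ be a new query, with type $\tau$ and label $s$. Record $\tau$. If $f(y)$ is below all earlier values, record this fact and the integer $0$.

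Otherwise take an earlier point whose value is the largest not exceeding $f(y)$. Record its type $\sigma$ and whether it ties with $y$. Its label is the largest $b\in B_\sigma$ with $b-s\le c_\sigma-c_\tau$. The points of $B_\sigma-s$ cut $J_{\tau\sigma}$ into nonempty pieces of the form $[\alpha,\beta)$, with infinite ends allowed. The piece containing $c_\sigma-c_\tau$ determines $b$. Call a piece *inner* if it is neither the first nor the last. Record the integer

- $0$ if the piece containing $c_\sigma-c_\tau$ is the first;
- otherwise $1$ if it is the last;
- otherwise $r+1$, where it is the $r$-th longest inner piece, equal lengths being ordered from left to right.

Then replace $J_{\tau\sigma}$ by this piece.

By induction, these records determine the queries, the labels, the intervals and the history.

**Step 2: the recorded integers have a small sum.** A *gap* is a pair of labels that are consecutive in some $B_\sigma$ at some time. Each query creates at most two gaps, so there are at most $2n$.

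When $r+1$ is recorded, the $r$ longest inner pieces are translates of $r$ distinct gaps of $B_\sigma$. Charge these gaps. Their lengths lie in
$$\big[\,|J^{\rm new}_{\tau\sigma}|,\ |J^{\rm old}_{\tau\sigma}|\,\big).$$
For fixed $(\tau,\sigma)$ these ranges are disjoint, because the successive intervals are nested. So a gap is charged at most once for each $\tau$, and the recorded integers sum to at most $(2m+1)n$.

**Step 3: counting.** There are at most $\binom{(2m+2)n}{n}\le(e(2m+2))^n$ such sequences of integers. The other records take at most $m(2m+1)$ values per query. Finally, $e\,m(2m+1)(2m+2)\le33m^3$. □

**Corollary 2: polyhedral functions and convex profiles.**

*(a) If $h$ is a maximum of $m$ affine functions and has a unique minimizer, its translates are at best linear, with constant $(33m^3)^{-1/d}$.*

*(b) If $h$ is a convex profile and $\partial_vh$ takes $m$ values almost everywhere for some $v\ne0$, its translates are at best linear, with constant $(33m^3)^{-1}$.*

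**Proof:** Translating an affine function changes it by a constant. So (a) follows from theorem 1 and the entropy lemma.

For (b), at a point of differentiability $u$ the form $\langle\nabla h(u),\cdot\rangle$ is at most $h$, with equality at $u$. A set of full measure is dense, so $h=\max_\alpha h_\alpha$. Here $\alpha$ ranges over the $m$ slopes, and $h_\alpha$ is the supremum of these forms with slope $\alpha$ along $v$. Hence
$$h(y-\theta_0-tv)=\max_\alpha\big(h_\alpha(y-\theta_0)-\alpha t\big).$$
Apply theorem 1 and the entropy lemma on each line $\theta_0+\mathbb Rv$, then Fubini. □

**Corollary 3: one kink is enough.** *Let $s_1,\dots,s_m$ be Lipschitz on $D$, and let $f_\theta=\max(s_1-\theta,s_2,\dots,s_m)$ for $\theta$ in an interval. Suppose each $f_\theta$ has a unique minimizer in $D$, at which the first two terms are equal. Then this family is at best linear.*

**Proof:** We have $\theta=(s_1-s_2)(x^*(\theta))$, so theorem 1 and the entropy lemma apply. □

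Up to an additive constant and a rescaling of $\theta$, this covers the strongly convex fitnesses $\|x\|^2+2|x_1-\theta|$, $|\theta|<1$.

We next allow the slopes to depend on the level, as in $\max(x_1^2,|x_2|)$.

**Theorem 4: an autonomous direction forbids superlinearity.** *If a semialgebraic function $h$ with unique minimizer $0$ has an autonomous direction, its translates are at best linear.*

**Proof:** Let $\|v\|=1$ and $P(h,\partial_vh)=0$. Let $U$ be an open semialgebraic set of full measure on which $h$ is analytic. Constants below depend only on $h$, $v$ and $P$.

Fix the seed. Write $\theta=\theta_0-tv$, with $\theta_0\perp v$ and $|t|<1$. A query $y$ defines a *curve* $\varphi(t)=h(y-\theta_0+tv)$. For almost every $\theta_0$ and all the countably many possible $y$, the line $y-\theta_0+\mathbb Rv$ has only finitely many points outside $U$. Fix such a $\theta_0$.

**Step 1: types and labels.** Choose a finite set $Z$ with the following property. Over each component $I$ of $\mathbb R\setminus Z$, the set $\{P(w,p)=0\}$ consists of disjoint graphs $p=\psi_\tau(w)$, where each $\psi_\tau$ is analytic, semialgebraic, and either identically zero or nowhere zero. These finitely many graphs are the *types*.

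Each curve has a bounded number of *breakpoints*. Between two of them, either it is constant with value in $Z$, or it stays in one $I$ and solves $\varphi'=\psi_\tau(\varphi)$ for one type $\tau$.

Put $B_\sigma(t,w)=w$ if $\psi_\sigma=0$. Otherwise put $B_\sigma(t,w)=A_\sigma(w)-t$, where $A_\sigma'=1/\psi_\sigma$. The function $B_\sigma$ is strictly monotone in $w$. It is constant along a curve of type $\sigma$, and this constant is the *label* of the curve. In particular, curves of the same type keep their order. Along a curve of another type $\tau$ over the same $I$,
$$\frac{d}{dt}B_\sigma(t,\varphi(t))=\kappa_{\tau\sigma}(\varphi(t)),\tag{1}$$
where $\kappa_{\tau\sigma}$ is $\psi_\tau$ or $\psi_\tau/\psi_\sigma-1$ respectively. This function is analytic, semialgebraic and nowhere zero on $I$.

**Step 2: bounded distortion.** Let $J'\subset(-1,1)$ be an interval, and suppose that the closed concentric interval $3J'$ contains no breakpoint of a curve $\varphi$ with values in $I$. We claim that, for each $\kappa=\kappa_{\tau\sigma}$ defined on $I$, the function $|\kappa\circ\varphi|$ varies by a bounded factor on $J'$.

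This is trivial for constant curves. Otherwise let $\varphi'=\psi(\varphi)$. The derivative of $\log|\kappa\circ\varphi|$ is $(\kappa'\psi/\kappa)(w)$ at $w=\varphi(t)$. It is bounded on compact subsets of $I$. Near a finite endpoint $z$, Puiseux expansions give $|\kappa'/\kappa|=O(1/|w-z|)$ and $|\psi|\asymp|w-z|^\alpha$ for some $\alpha$. The derivative is thus $O(|w-z|^{\alpha-1})$.

For $\alpha\ge1$ this is bounded. For $\alpha<1$ it is $O(1/T)$, where $T$ is the time the solution needs to go from $w$ to $z$, forwards or backwards. An infinite endpoint is treated in the same way, with $|w|$ for $|w-z|$ and the cases $\alpha\le1$, $\alpha>1$. The solution stays in $I$ on $3J'$, so $T\ge|J'|$. Integrating over $J'$ proves the claim.

**Step 3: a code for $t$.** Discarding countably many $t$, we build open intervals $(-1,1)=J_0\supset J_1\supset\cdots$ containing $t$, with the history of length $i$ constant on $J_i$. Let $\varphi$ be the curve of query $i$.

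Bisect $J_{i-1}$ repeatedly, keeping the half that contains $t$. Stop at the first depth $k_i\ge1$ at which the current interval $J'$ has no breakpoint of $\varphi$ in $3J'$. For each value of $k_i$ there are boundedly many possible $J'$: if $k_i\geq 2$, the triple of its parent contains a breakpoint. Record $k_i$ and $J'$.

Suppose $\varphi$ has type $\tau$ on $J'$. For each other type $\sigma$ over the same $I$, cut $J'$ where $\varphi$ meets earlier curves of type $\sigma$. Record the piece containing $t$ by an integer, as in theorem 1. Let $J_i$ be the intersection of $J'$ with these pieces. No other change of order can occur on $J'$. If $\varphi$ is constant with value in $Z$, put $J_i=J'$.

**Step 4: counting.** Fix a code of length $n$ and a point $t^*\in J_n$. Define gaps and charge them as in theorem 1. By (1), an inner piece corresponds to a gap $b<b'$ of type $\sigma$, and has length $(b'-b)/|\kappa_{\tau\sigma}(\varphi(\xi))|$ for some $\xi\in J'$. Let $\varphi_b$ be the first curve of type $\sigma$ with label $b$. It meets $\varphi$ in $J'$. Step 2, applied to both curves, shows that the length of the piece is within a constant factor of
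$$\Lambda=\frac{b'-b}{|\kappa_{\tau\sigma}(\varphi_b(t^*))|}.$$
This number depends only on the gap and on $\tau$.

A charge at time $i$ therefore forces $|J_i|/C\le\Lambda\le C|J_{i-1}|$. Since $|J_i|\le|J_{i-1}|/2$, this happens for boundedly many $i$. So the $O(n)$ integers that record pieces have sum $O(n)$.

Thus, for given $(k_1,\dots,k_n)$, there are at most $C_1^n$ codes. Each has $|J_n|\le2^{1-\sum k_i}$. Summing over all codes gives $\sum|J_n|^{1/2}\le C_2^n$. As $x_n$ is constant on each $J_n$, the set of $t$ with $\|x_n-\theta\|\le\epsilon$ has measure at most
$$\sum\min(|J_n|,2\epsilon)\le\sqrt{2\epsilon}\,C_2^n.$$
Take $\epsilon=(2C_2)^{-2n}$, and apply Borel–Cantelli and Fubini. □

## 4 Superlinearity: why autonomous directions are the only obstacle

**Ruler lemma.** *Let $|z|\le k\delta$. Suppose that $2k+1$ points (the ruler) have values $j\delta$, $-k\le j\le k$, and another point (the probe) has value $z$. Allow errors of at most $\delta/4$ in all these values, and then a common unknown increasing transformation. The ranks determine $z$ within $2\delta$.*

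**Proof:** Return $j\delta$ for the largest $j$ whose point is not ranked above the probe, or $-k\delta$ if there is none. In the first case $j\delta-\delta/2\le z\le(j+1)\delta+\delta/2$. In the second, $-k\delta\le z\le-k\delta+\delta/2$. □

The next lemma estimates ratios of partial derivatives by probing along $e_i-ce_1$, as in [11]. We replace the bisection used there by readings on a single ruler.

**Normal lemma.** *Let $d\ge2$ and $M\ge1$. Let $f$ be $C^2$ on the ball of radius $1/M$ around $p$, with gradient and Hessian of norm at most $M$. Given $p$, $M$ and $\epsilon=e^{-L}$, $L\ge2$, one can find a unit vector $\nu$ with $\operatorname{dist}(\nabla f(p),\mathbb R\nu)\le\epsilon$ from the ranks of $O_{d,M}(L/\log L)$ points.*

**Proof:** Let $a=\nabla f(p)$. If $\|a\|\le\epsilon$, any output is correct, so assume $\|a\|>\epsilon$. Put
$$w_0=\frac{\epsilon}{Md},\qquad k=4+\lceil\sqrt L\rceil,\qquad\delta=\frac{w_0}k,\qquad\eta=\frac{\epsilon\delta}{8d},\qquad\lambda=\frac\eta{5M}.$$
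We query points $p+\lambda y$ with $\|y\|\le3$. For these, $(f(p+\lambda y)-f(p))/\lambda$ is within $\eta$ of $\langle a,y\rangle$.

Rank the points $y=\pm e_i$, and rename and orient the axes so that $e_1$ has the largest value. Then $a_1\ge\|a\|_\infty/2\ge\epsilon/(2d)$. Hence $|a_i/a_1|\le2$ and $\eta/a_1\le\delta/4$.

Evaluate once the ruler $y=j\delta e_1$, $|j|\le k$. Suppose we know $|a_i/a_1-c|\le w$, with $|c|\le2$ and $w>w_0$. Probe at $y=(w_0/w)(e_i-ce_1)$. The ruler lemma applies with $z=(w_0/w)(a_i/a_1-c)$, and gives $a_i/a_1$ within $2w/k$. Clip the new estimate to $[-2,2]$.

After $O(L/\log L)$ probes, all the ratios are known within $w_0$. Let $\nu$ be the normalized vector of estimates. Then $\operatorname{dist}(a,\mathbb R\nu)\le a_1\sqrt d\,w_0\le\epsilon$. □

**Theorem 5: the dichotomy for semialgebraic fitnesses.** *Let $h$ be continuous and semialgebraic, with unique minimizer $0$.*

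- *If $h$ has an autonomous direction, its translates are at best linear.*
- *Otherwise there are $c>0$ and a deterministic algorithm with $\|x_n-\theta\|\le\exp(-cn\log n)$ for every $\theta\in D$ and all large $n$. The order $n\log n$ is optimal.*

**Proof:** By theorem 4 and the entropy lemma, only the algorithm remains to be given. Let $U$ be as in theorem 4.

For $v\ne0$, the image of $U$ under $(h,\partial_vh)$ lies in no algebraic curve, so it has nonempty interior. By Sard's theorem this map has rank 2 at some $u\in U$. In particular $d\ge2$. Rank 2 means that $\nabla h(u)$ and $\nabla^2h(u)v$ are independent. So the normal $N=\nabla h/\|\nabla h\|$ is defined near $u$ and satisfies $\partial_vN(u)\neq0$.

Reducing the common kernel one dimension at a time, we find $u_1,\dots,u_d$ such that $x\mapsto(N(u_i+x))_{i\le d}$ has injective differential at $0$. Choose $\rho$ so small that this map is bi-Lipschitz on $\|x\|\le\rho$, and that each $N(u_i+x)$ stays within $1/2$ of $N(u_i)$ there.

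By continuity and compactness, the best point $y$ of a fine enough fixed grid of $D$ satisfies $\|y-\theta\|\le\rho$. Apply the normal lemma at each $y+u_i$, obtaining $\nu_i$. Choose any $\theta'$ with $\|y-\theta'\|\le\rho$ and $\operatorname{dist}(\nabla h(y+u_i-\theta'),\mathbb R\nu_i)\le\epsilon$ for all $i$. The true $\theta$ is one such point, and all of them are within $O(\epsilon)$ of it.

Repeat this with $\epsilon=\exp(-2^j)$, $j=1,2,\dots$ The first $j$ rounds cost $O(2^j/j)$ evaluations. □

## 5 What if the shape of the fitness is unknown?

The algorithm of theorem 5 knows $h$, and it relies on curvature. A general norm may have zero curvature almost everywhere without being polyhedral. The next theorem needs neither knowledge of $h$ nor curvature.

**Theorem 6: one algorithm for all profiles.** *There are an absolute constant $c>0$ and, in each dimension, one deterministic algorithm with the following properties. On every translate of every profile $h$,*
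$$\limsup\|x_n-\theta\|^{1/n}\le\exp(-c\log(d+1)/d).$$
*If $h$ has no autonomous direction, the convergence is superlinear.*

**Proof: Step 1: plans, and a linear model.** A *plan* is a deterministic algorithm that stops after $N$ evaluations and has rational queries and outputs, together with a rational $\gamma\in(0,1)$. There are countably many plans. The *speed* of a plan is $\log(1/\gamma)/N$.

A plan is *$\eta$-correct* for $h$ if, for each $\theta\in D$, its output is within $\gamma$ of $\theta$ whenever the fitness is within $\eta$ of $h(\cdot-\theta)$ at all its possible queries. Let $R(h)$ be the supremum of the speeds of plans that are $\eta$-correct for some $\eta>0$.

Let $G$ be the closure of the set of gradients of $h$. It is compact. If $h$ is differentiable at $u$ and $h(u)=1$, homogeneity gives
$$h((\Lambda+s)u-\theta)=\Lambda+s-\langle\nabla h(u),\theta\rangle+o(1)\qquad(\Lambda\to\infty),$$
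uniformly for $\theta\in D$ and bounded $s$. The common term $\Lambda$ does not affect ranks. We can therefore simulate, to any accuracy and with rational points, finitely many *linear queries* $(a,s)\in G\times\mathbb R$ with values $s-\langle a,\theta\rangle$. Hence a finite procedure with linear queries that tolerates some positive error in the values gives a plan that is $\eta$-correct for some $\eta>0$. Rounding the outputs and $\gamma$ at most doubles $\gamma$.

**Step 2: $R(h)\ge\log(d+1)/(36d)$.** The set $G$ lies in no affine hyperplane $\langle a,v\rangle=\alpha$, since this would give $h(\pm v)=\pm\alpha$. Choose affinely independent $a_0,\dots,a_d\in G$, and put $k=d+7$.

Suppose we know $x$ such that all $z_i=\langle a_i-a_0,x-\theta\rangle$ satisfy $|z_i|\le w$. Use the ruler $(a_0,jw/k)$, $|j|\le k$, and the probes $(a_i,\langle a_i-a_0,x\rangle)$. After adding $\langle a_0,\theta\rangle$ to all values, the probes have values $z_i$. The ruler lemma gives a new $x$, with $2w/k$ in place of $w$, for $3d+15$ queries. Repeating this many times gives
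$$R(h)\ge\frac{\log((d+7)/2)}{3d+15}\ge\frac{\log(d+1)}{36d}.$$

**Step 3: a basis with many scales.** In steps 3 and 4, assume that there is no autonomous direction. Then $\langle G,v\rangle$ is infinite for every $v\ne0$.

We claim the following for any compact $G$ with this property, and any $m$, $Q>1$ and $\epsilon>0$. There are a basis $b_1,\dots,b_d$ and points $a_i,a_{ij}\in G$, for $i\le d$ and $j\le m$, with
$$a_{ij}-a_i=t_{ij}(b_i+r_{ij}),\qquad 0<t_{i,j+1}\le t_{ij}/Q,\tag{2}$$
where the coordinates of each $r_{ij}$ in this basis have absolute sum at most $\epsilon$.

We use induction on $d$, the case $d=0$ being empty. As $G$ is infinite, it contains a point $a_1$ and a sequence $a^{(n)}\to a_1$, $a^{(n)}\ne a_1$, such that the directions of $a^{(n)}-a_1$ converge to a unit vector $w$.

The projection of $G$ on $w^\perp$ satisfies the hypothesis in $w^\perp$. Apply induction to it with $\epsilon/2$, obtaining $b_2,\dots,b_d$, and lift the resulting points to $G$. Lifting adds a multiple of $w$ to each $r_{ij}$. Put $b_1=Mw$, with $M$ so large that these multiples have coordinate at most $\epsilon/2$.

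The basis is now fixed, and $a^{(n)}-a_1=t_n(b_1+o(1))$ with $0<t_n\to0$. A sufficiently late and sparse choice of $m$ terms gives the $a_{1j}$.

**Step 4: $R(h)=\infty$.** Fix an integer $Q\ge2$. Put $k=8Q^2$, $\epsilon=1/(2Q)$ and $p=1/(6k+3)$. Choose $m$ with $(1-p)^m\le p$, and apply step 3. Multiply the basis by a common factor so that $\|b_i\|\le1$. This preserves (2), with rescaled $t_{ij}$.

Define integers $\ell_{ij}$ by $Q^{-\ell_{ij}-1}<t_{ij}\le Q^{-\ell_{ij}}$. For fixed $i$ they are distinct. Let $S$ be so large that the integers $s+\ell_{ij}$, $0\le s<S$, take at most $2S$ values.

For each $i$ there is a set $Y_i$ of at most $S/(2k+1)$ integers that meets $\{s+\ell_{ij}:j\le m\}$ for every $0\le s<S$. To see this, select each of the at most $2S$ values independently with probability $p$, and add one value for each $s$ that is missed. The expected size is at most $2pS+(1-p)^mS\le3pS=S/(2k+1)$. This is the classical construction of a sparse additive complement; see [9].

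For each $i$ and each $\ell\in Y_i$, evaluate a ruler $(a_i,q\delta_\ell)$, $|q|\le k$, with $\delta_\ell=2Q^{-\ell}/k$. These rulers cost at most $dS$ queries in all.

Suppose we know $x$ with $|\langle b_i,x-\theta\rangle|\le Q^{-s}$ for all $i$. For $s=0$, take $x=0$. For each $i$, choose $j$ with $\ell=s+\ell_{ij}\in Y_i$, and use the probe $(a_{ij},\langle a_{ij}-a_i,x\rangle)$. Its value relative to the ruler is
$$z=t_{ij}\langle b_i+r_{ij},x-\theta\rangle,\qquad|z|\le2Q^{-\ell}=k\delta_\ell.$$
The ruler lemma therefore gives $\langle b_i,\theta\rangle$ within
$$\frac{2\delta_\ell}{t_{ij}}+\epsilon Q^{-s}\le\frac{4Q^{1-s}}k+\frac{Q^{-s-1}}2=Q^{-s-1}.$$
After $S$ rounds and at most $2dS$ queries, $\theta$ is known within $CQ^{-S}$, with $C$ independent of $S$. So $R(h)\ge\log Q/(2d)$ for every $Q$.

**Step 5: learning the profile.** Normalize $h(e_1)=1$, which changes neither the ranks nor $R(h)$. Let $H_j$ be the set of normalized profiles that are $j$-Lipschitz and at least $\|\cdot\|/j$. It is compact for locally uniform convergence, and contains $h$ for large $j$.

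Enumerate the plans. Choose $\epsilon_j>0$ so that $|h-\tilde h|\le\epsilon_j$ on the unit sphere implies $|h(y-\theta)-\tilde h(y-\theta)|\le1/j$ for all $\theta\in D$ and all possible queries $y$ of the first $j$ plans.

There is a finite set $X_j$ such that, if translates of $h,\tilde h\in H_j$ rank $X_j$ identically, then $|h-\tilde h|\le\epsilon_j$ on the sphere. Otherwise, take growing initial segments of a dense sequence and pass to the limit. We obtain $h\ne\tilde h$ and $\theta,\tilde\theta$ such that $h(\cdot-\theta)$ and $\tilde h(\cdot-\tilde\theta)$ never order two points in strictly opposite ways. The pair $\theta,\tilde\theta$ shows that $\theta=\tilde\theta$. If $t$ is strictly between $h(u)$ and $\tilde h(u)$, the pair $\theta+u$, $\theta+te_1$ gives a contradiction.

**Step 6: the algorithm.** Run stages with $B=1,2,4,\dots$, each padded to $2B$ evaluations. In stage $B$, take the largest $j\le B$ such that $|X_j|\le B$ and each of the first $j$ plans uses at most $B$ evaluations. This $j$ tends to infinity with $B$.

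1. Rank $X_j$, and choose $\tilde h\in H_j$ with a translate that gives this ranking.
2. Among the first $j$ plans, choose the fastest that is $(1/j)$-correct for $\tilde h$.
3. Starting from $(x,r)=(0,1)$, repeat $\lfloor B/N\rfloor$ times: apply this plan to $y\mapsto f(x+ry)$, obtain $\hat y$, and replace $(x,r)$ by $(x+r\hat y,\gamma r)$.

If a choice is impossible, the stage returns $0$. The algorithm proposes the result of the last completed stage.

For large $B$, the chosen plan is $0$-correct for $h$. By homogeneity, $\|x-\theta\|\le r$ then holds throughout item 3. Moreover, any fixed plan that is $\eta$-correct for $h$ is eligible once $j\ge2/\eta$ and $j$ is large enough. So, for every $R<R(h)$, stage $B$ eventually has error at most $e^{-RB/2}$. Its result is proposed at times $n\le8B$. Therefore $\limsup\|x_n-\theta\|^{1/n}\le e^{-R(h)/16}$, and steps 2 and 4 conclude. □

**Corollary 7: the dichotomy for norms.** *Let $h$ be a convex or semialgebraic profile. If $h$ has an autonomous direction, its translates are at best linear, even for algorithms that know $h$. Otherwise the algorithm of theorem 6, which does not know $h$, is superlinear on them.*

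*For the supremum norm and $d\ge2$, the best constant of linear convergence is $\exp(-\Theta(\log d/d))$.*

**Proof:** Combine corollary 2(b) with theorems 4 and 6. For the supremum norm, use corollary 2(a) with $m=2d$. □

**Remark: examples.** A profile that is $C^1$ outside $0$ has no autonomous direction if $d\ge2$, because $\partial_vh$ is continuous and nonconstant on a connected set. Thus, for $d\ge2$, the $\ell_p$ norm allows superlinear convergence exactly when $1<p<\infty$.

In the plane, each $h_\alpha$ in the proof of corollary 2 is a maximum of two linear forms. So a planar norm allows superlinear convergence exactly when its unit ball is not a polygon.

**Remark: ranking versus selection.** Selection among the offspring is limited to the constant $\exp(-O(1/d))$ [12, section 4]. Theorem 4 of [12] gains a factor $\log d$ in the exponent, for the area, on a specially built fitness. By theorem 6 this factor is available on every profile. By corollary 7, no larger factor is available on the supremum norm.

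**Degenerate smooth optima.** Fitnesses such as $(x_1-x_2^2)^2+x_2^{10}$ are far from scaling-invariant, and have a singular Hessian at the optimum. Unlike a kink, such degeneracy does not prevent superlinearity.

**Theorem 8: one algorithm for all analytic optima.** *For $d\ge2$ there is one deterministic algorithm with the following property. Let $x^*$ be interior to $D$, let $f$ be real-analytic near $x^*$, and assume that*
$$\inf\{f(x):x\in D,\ \|x-x^*\|\ge r\}>f(x^*)\quad\text{for all }r>0.$$
*Then $\|x_n-x^*\|\le\exp(-c_f\,n\log n)$ for some $c_f>0$ and all large $n$.*

The order $n\log n$ is optimal, by the entropy lemma applied to small translates of $f$.

**Proof:** We use the two Łojasiewicz inequalities [2]. First, $\|\nabla f\|\ge c|f-f(x^*)|^\beta$ near $x^*$ for some $c,\beta>0$, so $x^*$ is an isolated critical point. Second, a nonnegative analytic function with an isolated zero is locally bounded below by a power of the distance to that zero. Hence there is an integer $q\ge2$ such that, near $x^*$, both $f(x)-f(x^*)$ and $\|\nabla f(x)\|$ are at least $2\|x-x^*\|^q$. Put $K=2q^2+3q+1$.

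**Step 1: models.** For an integer $M$, call $(T,z)$ a *model* if:

- $T$ is a polynomial of degree at most $K$, with $T(z)=0$;
- its coefficients in powers of $x-z$ are at most $M$ in absolute value;
- $T(x)$ and $\|\nabla T(x)\|$ are at least $\|x-z\|^q$ whenever $\|x-z\|\le1/M$.

Let $T^*$ be the Taylor polynomial of degree $K$ of $f-f(x^*)$ at $x^*$. For large $M$, $(T^*,x^*)$ is a model. Fix a finite set $\Gamma\subset D$ on which no nonzero polynomial of degree at most $2K$ vanishes identically.

Given $x$ with $\|x-x^*\|\le r$, apply the normal lemma with $\epsilon=r^K$ at each $p\in x+r\Gamma$, obtaining $\nu_p$. Choose any model $(T,z)$ with $\|z-x\|\le r$ and
$$\operatorname{dist}(\nabla T(p),\mathbb R\nu_p)\le Mr^K\quad\text{for all these }p.$$
For $M$ large and $r$ small, $(T^*,x^*)$ is one such model.

**Step 2: $\|z-x^*\|\le r^2$ for small $r$.** Consider $W=\nabla T^*\wedge\nabla T$. Its entries are polynomials of degree at most $2K$. At each $p$, both gradients are bounded and within $Mr^K$ of the same line, so $W(p)=O(r^K)$. Rescaling by $r$ and using the equivalence of norms on polynomials of degree at most $2K$, we get
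$$\|W(y)\|\le Cr^K\quad\text{for }\|y-x\|\le2r,\tag{3}$$
where $C$ depends only on $d$, $q$ and $M$.

Suppose $\|z-x^*\|>r^2$. Then $a=\nabla T(x^*)$ has norm at least $r^{2q}$. Since $d\ge2$, there is a unit vector $v\perp a$. Put $\rho=r^{2q+1}$. The function
$$y\mapsto T^*(y)-\rho^q\langle v,y-x^*\rangle$$
vanishes at $x^*$ and is positive on the sphere $\|y-x^*\|=\rho$. It therefore has a minimizer $y$ inside this sphere, where $\nabla T^*(y)=\rho^qv$. Also $\nabla T(y)=a+O(\rho)$. Thus
$$\|W(y)\|\ge\rho^q\big(r^{2q}-O(\rho)\big)\ge r^{K-1}/2,$$
which contradicts (3) for small $r$.

**Step 3: removing the parameters.** A *run* starts from integers $q,M$ and rational $x,r$, with $0<r<1/2$. It repeatedly performs step 1, evaluates $z$, and replaces $(x,r)$ by $(z,r^2)$. If no model fits, it takes $z=x$.

An iteration costs $O(L/\log L)$ evaluations, where $L=\log(1/r)$ doubles each time. By step 2, some run evaluates a point within $\exp(-cn\log n)$ of $x^*$ among its first $n$ queries, for all large $n$.

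There are countably many runs. As in Levin's universal search [8], interleave them, giving run $i$ a fraction $2^{-i}$ of the evaluations. Propose the best evaluated point of $D$. Then $f(x_n)-f(x^*)\le\exp(-c'n\log n)$ for large $n$. The hypothesis on $f$ gives $x_n\to x^*$, and then $\|x_n-x^*\|^q\le f(x_n)-f(x^*)$. □

## 6 Conclusion

For all norms and all continuous semialgebraic functions with a unique minimizer, we have determined when full ranking breaks the linear barrier of [12]. It does so exactly when there is no autonomous direction. Neither smoothness nor nondegeneracy is required. When an autonomous direction exists, the barrier holds w.r.t. evaluations, for any population and any archive. The reason is that each gap between archived values can be exploited only a bounded number of times.

The algorithms establish what the ranks contain, and are not meant for practice. They use exact comparisons of very close values, and unrestricted computation. Two quantitative questions remain open. For a norm that is not semialgebraic, we decide whether superlinearity is possible but do not determine its speed. For the $\ell_1$ norm, we show that the best constant of linear convergence lies between an absolute positive constant and $\exp(-c\log d/d)$, without locating it in this range.
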